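# On the Price of Sure Guarantees in Set Membership Estimation of Linear Systems with Disturbances Uniform on General Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract—** Set membership estimation (SME) returns the smallest uncertainty set that is sure to contain the parameters of a linear system with bounded disturbances. This paper shows that, in the spectral norm used by robust control, such certainty has a polynomial price in the dimension. Let the disturbances be i.i.d. uniform on a known convex body in $\mathbb R^n$, and let $k$ count states and inputs. Suppose that the regressors are bounded and well excited, with light-tailed projections, as under stable linear feedback with random excitation, and that the horizon $T$ exceeds a polynomial in $k$. For every convex body, we prove that the local minimax error is of order $k/T$, up to logarithms of $k$, in a spectral norm normalized by the body. A least squares recursion on the residuals near the boundary attains this rate. In the same local sense, the diameter of SME is larger by a factor of at least $\sqrt n$, up to logarithms. We also study stable plants with at most $n$ inputs of bounded average power. Certifying quadratic stabilization of all consistent models then takes $\tilde\Theta(n^{3/2})$ samples for the cube and $\tilde\Theta(n^2)$ samples for the ball, while a least squares confidence set needs $O(n\log n)$.

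## I. INTRODUCTION

Robust control of an unknown plant

$$x_{t+1}=A^*x_t+B^*u_t+w_t \tag{1}$$

starts from an uncertainty set for $(A^*,B^*)$ computed from $T$ samples. Two constructions are common.

1) Confidence sets around the least squares estimator (LSE) shrink at rate $T^{-1/2}$ and fail with small probability [4], [5].
2) Set membership estimation (SME) keeps every model consistent with a known bound $w_t\in\mathbb W$, and never excludes the true model [6], [7].

Recent theory has favored SME. Write $n$ for the number of states and $k$ for the number of states and inputs. For cubes, Li et al. [2] bounded the Frobenius diameter of SME by $\tilde O(n^{3/2}k^2/T)$. Xu and Li [1] treated general convex $\mathbb W$ and asked about the fundamental limit of the method. Zeng, Yu and Ozay [3] proved an $\Omega(1/T)$ lower bound in spectral norm for cubes, so SME is optimal in $T$. They left the dependence on dimension and general noise sets open. Extensions to nonlinear systems [8] and bandits [9] also leave the dimension dependence unresolved.

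Dimension matters because robust synthesis needs a set that is small in *spectral* norm [5], and LSE achieves this with about $k$ samples. We ask whether the membership set is the best uncertainty set in that norm.

**Our contributions.** We assume that the disturbances are uniform on a known convex body, as in the examples of [1].

- *SME is suboptimal on every convex body* (Theorem 1). Take any policy with bounded regressors and any $T$ above a polynomial threshold. For most systems in a small ball around any nominal system, the normalized spectral diameter of SME is at least of order $\sqrt n\,k/T$, up to a logarithm.
- *The minimax rate is $k/T$ on every convex body* (Theorems 1 and 2). This holds up to logarithms of $k$, above a polynomial threshold, for well-excited regressors with light-tailed projections. The shape of $\mathbb W$ enters only through one normalizing matrix, and the optimal estimator is explicit.
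- *Sure stabilization needs polynomially more data than least squares* (Theorem 3). For the cube and the ball, with $n_u\le n$ and inputs of bounded average power, we find the sample complexity of informativity for quadratic stabilization [11], [12] on a family of stable plants, up to logarithms.

Hardness results such as [13] concern systems that no method can learn quickly. The systems in Theorem 3 are easy to learn, and the difficulty comes only from the demand for certainty. Scalar-response regression with uniform noise is studied in [10]. There the spectral and Frobenius norms coincide, so the gap cannot appear.

Several ingredients come from elsewhere. The normalization is Petty's minimal surface position [14]. Surface area measures are known to govern intersections of random translates of a convex body [15]. Our estimator is a one-step correction, related to the smoothed scores of [16]. Lemma 2 uses a standard information bound [17]. Lemma 3 adapts the randomized rounding of [18] to rank-one perturbations.

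**Notations.** Let $n=n_x\ge2$, $k=n_x+n_u$ and $d=nk$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms, $\mathbb B$ for the Euclidean unit ball, $a_+=\max(a,0)$, and $\mathrm{Ent}$ for differential entropy. A convex body is a compact convex set with non-empty interior. The positive constants $c,C$ are absolute unless stated otherwise and may change between lines. The notation $\tilde\Theta$ hides logarithmic factors.

## II. PROBLEM FORMULATION AND PRELIMINARIES

### A. Problem Formulation

With $\theta^*=(A^*\ B^*)\in\mathbb R^{n\times k}$ and $z_t=(x_t^\top,u_t^\top)^\top$, system (1) reads $x_{t+1}=\theta^*z_t+w_t$. The initial state is fixed. A *policy* chooses $u_t$ from the observed history, possibly at random, and has no other access to $\theta^*$. Let $\mathcal F_t$ be generated by $\theta^*$, $z_0,\dots,z_t$ and $w_0,\dots,w_{t-1}$.

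### B. Preliminaries on Set Membership Estimation

The membership set is

$$\Theta_T=\{\theta:\ x_{t+1}-\theta z_t\in\mathbb W\ \text{ for } 0\le t<T\}.$$

Call an uncertainty set *sure* if it contains $\theta^*$ for every parameter and every disturbance sequence in $\mathbb W$. Each point of $\Theta_T$ could have produced the data, so every sure set contains $\Theta_T$. Our lower bounds on $\Theta_T$ therefore apply to all sure sets.

A set of models is *quadratically stabilizable* if some $K$ and $P\succ0$ satisfy $(A+BK)^\top P(A+BK)\prec P$ for all its members.

### C. Assumptions and the Normalization of $\mathbb W$

**Assumption 1 (uniform noise).** *Throughout, the $w_t$ are i.i.d. uniform on a known convex body $\mathbb W$, and independent of $\theta^*$ and of the policy's randomization.*

The surface area measure of a convex body is the image of its boundary area under the outer unit normal map [19]. By Petty's theorem [14], every convex body has a linear image whose surface area measure is isotropic. Rescaling that image gives the following normalization.

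**Definition 1 (normalizing matrix).** *Choose $H\succ0$ so that the surface area measure of $H^{-1}\mathbb W$, divided by the volume of $H^{-1}\mathbb W$, is a measure $\mu$ with*

$$\int d\mu=n,\qquad \int\nu\,d\mu(\nu)=0,\qquad \int\nu\nu^\top d\mu(\nu)=I. \tag{2}$$

*Put $\|\theta\|_H=\|H^{-1}\theta\|$, let $\operatorname{diam}_H$ be the corresponding diameter, and let $Q(\theta_0,\rho)=\{\theta:\|\theta-\theta_0\|_H\le\rho\}$.*

The middle identity in (2) holds for every convex body.

**Example 1.** For the box $\prod_i[-a_i,a_i]$, $H=\operatorname{diag}(a_i)$. For the ball $r\mathbb B$, $H=rI$. For $\{\sum_i|w_i|/a_i\le1\}$, $H=\operatorname{diag}(a_i)/\sqrt n$.

The lower bounds need only an upper bound on the regressors.

**Assumption 2 (bounded regressors).** *For some $0<\sigma_+\le b_z$, we have $|z_t|\le b_z$ almost surely and $\mathbb E\sum_{t<T}z_tz_t^\top\preceq\sigma_+^2TI$.*

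The upper bound also needs excitation. Fix $\sigma_->0$ and $b$ with $\sigma_-\le\min(\sigma_+,b)$ and $\max(\sigma_+,b,\sigma_-\sqrt k)\le b_z$. Put $\kappa=b_z/\sigma_-$.

**Definition 2 (regular block).** *A time interval $\mathcal I$ of length $N$ is regular if*

$$\sigma_-^2I\preceq\frac1N\sum_{t\in\mathcal I}z_tz_t^\top\preceq\sigma_+^2I,\qquad \sup_{|\lambda|=1}\frac1N\sum_{t\in\mathcal I}(|\lambda^\top z_t|-b)_+^2\le\Big(\frac{\sigma_-}{32\kappa^2}\Big)^2 .$$

The first condition is persistent excitation. The second holds automatically for $b=b_z$. Proposition 1 shows that under linear feedback it holds with $b$ of order $\sigma_+\log k$.

## III. THEORETICAL RESULTS AND ANALYSIS

### A. The Main Theorems

**Theorem 1 (lower bounds).** *Fix any convex body $\mathbb W$, any policy and any $\theta_0$. Let $\rho=k/(100\sigma_+T)$ and $\kappa_+=b_z/\sigma_+$. Suppose that Assumption 2 holds for every parameter in $Q(\theta_0,\rho)$, and that $T\ge Cn^8k^3\kappa_+^3$. Draw $\theta^*$ uniformly from $Q(\theta_0,\rho)$.*

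*(a) With probability at least $0.9$,*

$$\operatorname{diam}_H\Theta_T\ \ge\ \frac{c\,\sqrt n\,k}{\sigma_+T\log(2k\kappa_+)}.$$

*(b) For every estimator $\hat\theta$, with probability at least $0.9$,*

$$\|\hat\theta-\theta^*\|_H>\frac{k}{800\,\sigma_+T}.$$

By averaging, each statement also holds for some fixed $\theta^*\in Q(\theta_0,\rho)$.

We now construct an estimator that attains (b). Let

$$s(x)=\max_{|\nu|=1}\Big(\nu^\top x-\max_{w\in H^{-1}\mathbb W}\nu^\top w\Big)$$

be the signed distance to the boundary of $H^{-1}\mathbb W$, and let $\nu(x)$ be a measurably chosen maximizer. The function $s$ is convex and 1-Lipschitz. The vector $\nu(x)$ is a subgradient of $s$, and is its gradient almost everywhere. Define

$$\psi_h(x)=\nu(x)\,\mathbf 1\{s(x)\ge-h\}.$$

**Boundary-layer least squares.** Fix $\delta\in(0,1/2)$ and let $J=\lfloor\frac12\log_2T\rfloor$. Split $\{0,\dots,T-1\}$ into consecutive blocks $\mathcal I_0,\dots,\mathcal I_J$, where $\mathcal I_j$ ends just before time $\lfloor2^{j-J}T\rfloor$. Put $N_j=|\mathcal I_j|$, $G_j=\sum_{t\in\mathcal I_j}z_tz_t^\top$, and

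$$L_j=\log\frac{2^{J-j+2}k}{\delta},\qquad a=\frac{32kb\sigma_+^2}{\sigma_-^4}+\frac{2b_z}{\sigma_-^2},\qquad \rho_0=\frac{\sigma_-}{512\,n^3b_z^2}.$$

Let $\hat\theta_0$ be the LSE on $\mathcal I_0$, after subtracting the known mean of $w_t$. For $j=1,\dots,J$, set

$$\hat\theta_j=\hat\theta_{j-1}+H\sum_{t\in\mathcal I_j}\psi_{b\rho_{j-1}}\big(H^{-1}(x_{t+1}-\hat\theta_{j-1}z_t)\big)z_t^\top G_j^{-1},\qquad \rho_j=\frac{\rho_{j-1}}8+\frac{aL_j}{N_j}. \tag{3}$$

Use a pseudo-inverse if $G_j$ is singular. The output is $\mathcal C_T=Q(\hat\theta_J,\rho_J)$. The recursion stores $O(k^2)$ numbers and evaluates $s$ and $\nu$ once per sample.

**Theorem 2 (upper bound).** *Fix any convex body, any policy and any $\theta^*$ for which $|z_t|\le b_z$ almost surely. If $T\ge(\kappa\log(2/\delta))^C$, then*

$$\mathbb P(\text{all blocks are regular and }\theta^*\notin\mathcal C_T)\le\delta,\qquad \rho_J\le C\Big(\frac{kb\sigma_+^2}{\sigma_-^4}+\frac{b_z}{\sigma_-^2}\Big)\frac{\log(k/\delta)}T.$$

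**Proposition 1 (linear feedback).** *Let $x_0=0$ and $u_t=Kx_t+\eta_t$, where the $\eta_t$ are i.i.d. uniform on a convex body. Suppose that $w_t$ and $\eta_t$ are centered and that, for some $\sigma>0$, $M\ge2$ and all $j\ge0$,*

$$\tfrac{\sigma^2}{M}I\preceq\operatorname{Cov}(w_t,\eta_t)\preceq\sigma^2I,\quad \|K\|,\|B^*\|\le M,\quad \|(A^*+B^*K)^j\|\le M(1-1/M)^j.$$

*With constants depending only on $M$, one can take $\sigma_\pm\asymp\sigma$, $b\asymp\sigma\log k$ and $b_z\asymp\sigma k$ so that Assumption 2 holds, and all blocks are regular with probability at least $1-\delta$ once $T\ge(k\log(2/\delta))^C$.*

Taking $\delta=0.05$ in these results gives the comparison.

**Corollary 1.** *Suppose that the hypotheses of Proposition 1 hold throughout the ball $Q(\theta_0,\rho)$ of Theorem 1, and that $T\ge k^C$. For every convex body, the minimax $\|\cdot\|_H$ error over this ball, at confidence $0.9$, lies between $ck/(\sigma T)$ and $Ck\log^2k/(\sigma T)$. For $\theta^*$ uniform on the ball, with probability at least $0.8$,*

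$$\theta^*\in\mathcal C_T\qquad\text{and}\qquad\operatorname{diam}_H\Theta_T\ge\frac{c\sqrt n}{\log^3k}\operatorname{diam}_H\mathcal C_T .$$

*Here the constants depend only on $M$.*

The next theorem has no polynomial threshold on $T$. Both of its noise sets have covariance between $I/3$ and $I$.

**Theorem 3 (sure stabilization).** *Let $n\ge C$, $1\le n_u\le n$ and $x_0=0$. Let either $\mathbb W=[-1,1]^n$ and $T_{\mathbb W}=n^{3/2}$, or $\mathbb W=\sqrt n\,\mathbb B$ and $T_{\mathbb W}=n^2$.*

*(a) There is $\rho\le1/2$ with the following property. Fix $\|B_0\|\le1$ and draw $\theta^*$ uniformly from $\{\theta:\|\theta-(0\ B_0)\|\le\rho\}$. For every $T\le cT_{\mathbb W}/\log^2n$ and every policy with $\mathbb E\sum_{t<T}|u_t|^2\le nT$, the set $\Theta_T$ is not quadratically stabilizable, with probability at least $0.9$.*

*(b) Let $\|A^*\|\le1/2$ and $\|B^*\|\le3/2$, and let the $u_t$ be i.i.d. uniform on $[-1,1]^{n_u}$. If $T\ge CT_{\mathbb W}\log n$, then $\Theta_T$ is quadratically stabilizable with probability at least $0.9$.*

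*(c) In the setting of (b), let $T\ge C(n\log n+\log(1/\delta))$. With probability at least $1-\delta$, the spectral ball of radius $1/8$ around the LSE contains $\theta^*$ and is quadratically stabilizable.*

### B. Discussion: Where the Factor $\sqrt n$ Comes From

The data cannot localize $\theta^*$ to a volume much smaller than that of a spectral ball of radius $k/T$. A typical point of that ball has Frobenius norm about $\sqrt n\,k/T$, spread over $n$ singular values. A set of comparable volume that is cut out by polynomially many constraints cannot keep this length spread out. It also contains displacements that carry nearly the whole length in one rank-one direction (Lemma 3). A confidence set may discard these models, but a sure set must keep them.

For the experiment of Theorem 3(b) and $T$ above the polynomial thresholds, the ordinary spectral norm behaves as follows, up to logarithms of $n$ and $T$. The upper bounds for SME and LSE are proved in Appendix E.

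| $\mathbb W$ | LSE error bound | minimax error | diameter of SME |
|---|---|---|---|
| $[-1,1]^n$ | $\sqrt{n/T}$ | $n/T$ | $n^{3/2}/T$ |
| $\sqrt n\,\mathbb B$ | $\sqrt{n/T}$ | $n^{3/2}/T$ | $n^2/T$ |

Thus Theorem 1(a) is sharp up to logarithms for these two bodies. We do not claim a matching upper bound on SME for every body.

## IV. PROOF OF THEOREM 1

Multiply (1) on the left by $H^{-1}$ and leave the regressors unchanged. We may then assume $H=I$, both here and in Appendices A–C. Let $V=\operatorname{vol}\mathbb W$, and let $w$ be uniform on $\mathbb W$. Three lemmas are proved in the Appendix.

**Lemma 1 (boundary layer).** *Let $0<\epsilon\le1/(3n^2)$ and $|v|\le\epsilon$.*

*(a) For $|\ell|\le2\epsilon$, the set $\{x:s(x)+\nu(x)^\top v\le\ell<s(x+v)\}$ has volume at most $12n^3\epsilon^2V$.*

*(b) Let $\varphi(\tau,\nu)$ be scalar, vector or matrix valued, have norm at most $1$, and vanish for $\tau<-\epsilon$. Then*

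$$\Big\|\mathbb E\,\varphi\big(s(w+v),\nu(w+v)\big)-\iint_{-\epsilon}^{\nu^\top v}\varphi(\tau,\nu)\,d\tau\,d\mu(\nu)\Big\|\le16n^3\epsilon^2 .$$

*(c) We have $\mathbb P(s(w)\ge-\eta)\le n\eta$ for $\eta>0$, and $\int e^{-s_+/h}dx\le(1+2nh)V$ for $0<h\le1/(2n^2)$. The diameter of $\mathbb W$ is at most $2n$.*

The next lemma does not use the normalization (2).

**Lemma 2 (remaining volume).** *Let $\theta^*$ be uniform on $Q=\{\theta:\|\theta-\theta_0\|\le\rho\}$. Put $\pi_T=\operatorname{vol}(\Theta_T\cap Q)/\operatorname{vol}Q$ and $v_t=(\theta^*-\theta_0)z_t$. Given the data, $\theta^*$ is uniform on $\Theta_T\cap Q$. For every positive probability density $q$ on $\mathbb R^n$,*

$$\mathbb E\log\frac1{\pi_T}\le\sum_{t<T}\mathbb E\log\frac1{Vq(w_t+v_t)} .$$

*Moreover, $(\operatorname{vol}Q)^{1/d}\ge\rho/(2\sqrt k)$.*

**Lemma 3 (rank-one directions).** *Let $X$ be uniform on a convex body contained in $\mathcal P=\{\theta:g_i(\theta)\ge0,\ 1\le i\le m\}$, where each $g_i$ is a concave polynomial of degree at most two. For every linear map $\mathcal L$ onto $\mathbb R^{p\times q}$,*

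$$\sup_{\theta,\theta'\in\mathcal P}\|\mathcal L(\theta-\theta')\|\ \ge\ \frac{c\sqrt{pq}}{\log(2m)}\exp\Big(\frac{\mathrm{Ent}(\mathcal LX)}{pq}\Big).$$

**Step 1: a large volume survives.** Let $Q=Q(\theta_0,\rho)$ and $h=\rho\sigma_+=k/(100T)$. Use Lemma 2 with $q\propto e^{-s_+/h}$. Since $|v_t|\le h\kappa_+$, Lemma 1(b) applies with $\epsilon=h\kappa_+$ and $\varphi=\min(\tau_+/\epsilon,1)$. Together with (2), it gives

$$\mathbb E[s_+(w_t+v_t)\mid\mathcal F_t]\le\tfrac12|v_t|^2+16n^3h^3\kappa_+^3 .$$

Assumption 2 and $\|\theta^*-\theta_0\|_F^2\le n\rho^2$ give $\sum_t\mathbb E|v_t|^2\le nh^2T$. By Lemma 1(c) and the threshold on $T$,

$$\mathbb E\log(1/\pi_T)\le T\big(2nh+\tfrac12nh+16n^3h^2\kappa_+^3\big)\le3nhT=0.03\,d .$$

Markov's inequality now yields

$$\mathbb P(\pi_T\ge2^{-d})\ge0.95. \tag{4}$$

On this event, any spectral ball of radius $\rho/8$ has conditional probability at most $8^{-d}/\pi_T\le4^{-d}$ of containing $\theta^*$. Since $d\ge4$, this proves (b).

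**Step 2: few constraints are relevant.** Let $F=\{\theta:\|\theta-\theta_0\|_F\le\sqrt n\rho\}$, which contains $Q$. For $\theta\in F$,

$$|(\theta^*-\theta)z_t|\le\epsilon_1:=2\sqrt n\,\rho b_z .$$

Hence only the times in $\mathcal A=\{t:s(w_t)\ge-\epsilon_1\}$ can exclude points of $F$. By Lemma 1(c) and Markov's inequality, $|\mathcal A|\le100Tn\epsilon_1=2n^{3/2}k\kappa_+$ with probability at least $0.99$. Define

$$\mathcal P=\{\theta\in F:\ s(w_t)+\nu(w_t)^\top(\theta^*-\theta)z_t\le0\ \text{ for } t\in\mathcal A\}.$$

Convexity of $s$ gives $\Theta_T\cap Q\subseteq\mathcal P$. Apply Lemma 3 with $X$ uniform on $\Theta_T\cap Q$, $\mathcal L$ the identity, and $m=|\mathcal A|+1$. On the event in (4), $e^{\mathrm{Ent}(X)/d}\ge\rho/(4\sqrt k)$. Therefore

$$\operatorname{diam}_H\mathcal P\ge c\sqrt n\,\rho/\log(2k\kappa_+). \tag{5}$$

**Step 3: curvature costs only a factor of two.** Put

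$$R_v(x)=s(x+v)-s(x)-\nu(x)^\top v,\qquad R(x)=\sup_{|v|\le\epsilon_1}R_v(x),\qquad \epsilon=\sqrt n\,\epsilon_1 .$$

The function $v\mapsto R_v(x)$ is convex and nonnegative, and $\epsilon_1\mathbb B$ lies in the convex hull of the $2n$ points $\pm\epsilon e_i$. So $R$ is at most the sum of $R_v$ over those points.

For such a $v$, and for $-\epsilon\le s(x)\le0$, the number $R_v(x)$ is the length of the set of $\ell\in[-2\epsilon,\epsilon]$ with $s(x)+\nu(x)^\top v\le\ell<s(x+v)$. Fubini's theorem and Lemma 1(a) give

$$\mathbb E[R(w)\mathbf 1\{s(w)\ge-\epsilon_1\}]\le Cn^4\epsilon^3 .$$

For any $\eta>0$, it follows that

$$\mathbb P\big(s(w)\ge-\epsilon_1,\ R(w)>|s(w)|/2\big)\le2n\eta+Cn^4\epsilon^3/\eta .$$

Choose $\eta=(n\epsilon)^{3/2}$ and note that $\epsilon=nk\kappa_+/(50T)$. A union bound over $t$ gives total probability at most $Cn^4(k\kappa_+)^{3/2}T^{-1/2}\le0.01$.

Outside this event, take $\theta\in\mathcal P$ and $t\in\mathcal A$. Then

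$$s\big(w_t+\tfrac12(\theta^*-\theta)z_t\big)\le\tfrac12s(w_t)+R(w_t)\le0 .$$

Thus $\frac12(\theta^*+\mathcal P)\subseteq\Theta_T$, and (5) proves (a). The total failure probability is at most $0.07$. ∎

## V. CONCLUSIONS AND FUTURE DIRECTIONS

For uniform noise on any convex body, regular excitation and a polynomially long horizon, we determined the local minimax spectral error up to logarithms. Every sure uncertainty set is larger by a factor of at least $\sqrt n$, up to logarithms. For cubes and balls, certainty also raises the number of samples needed to certify stabilization by a power of $n$.

Three questions remain open: 1) the rates below the polynomial thresholds for general bodies; 2) the extension to non-uniform or unknown densities; 3) whether Theorem 3(a) holds for robust stabilization without a common quadratic Lyapunov function.

## APPENDIX

### A. Proof of Lemma 1

Let $r$ be the inradius of $\mathbb W$. For $\tau>-r$, put $\mathbb W_\tau=\{s\le\tau\}$, and let $\mu_\tau$ be its surface area measure divided by $V$. Since $|\nabla s|=1$ almost everywhere, the coarea formula gives

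$$\frac1V\int\varphi(s(x),\nu(x))\,dx=\iint\varphi(\tau,\nu)\,d\mu_\tau(\nu)\,d\tau. \tag{6}$$

*The measures $\mu_\tau$ increase with $\tau$.* Let $\tau<\tau'$ and $s(x)=\tau$, and put $x'=x+(\tau'-\tau)\nu(x)$. The subgradient inequality and the Lipschitz bound give $s(x')=\tau'$. The vector $\nu(x)$ is an outer normal of $\mathbb W_\tau$ at $x$ and of $\mathbb W_{\tau'}$ at $x'$. So the nearest-point projection onto $\mathbb W_\tau$ sends $x'$ to $x$. This projection is 1-Lipschitz and cannot increase $(n-1)$-dimensional measure. Hence $\mu_\tau(\omega)\le\mu_{\tau'}(\omega)$ for every Borel set $\omega$ of normals.

By (6), $1\le nr$. Dilating about the center of an inscribed ball, we obtain

$$\mathbb W_\tau\subseteq(1+n\tau)\mathbb W\quad(\tau\ge0),\qquad (1-n|\tau|)\mathbb W\subseteq\mathbb W_\tau\quad(-1/n<\tau\le0).$$

Surface area is monotone under inclusion of convex bodies. So the mass of $\mu_\tau$ is at most $ne^{n^2\tau}$ in the first case and at least $n(1-n^2|\tau|)$ in the second. Since $\mu_\tau-\mu$ has one sign, its total variation satisfies

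$$\|\mu_\tau-\mu\|_{TV}\le2n^3|\tau|\qquad\text{for }|\tau|\le n^{-2}. \tag{7}$$

*(a)* Let $U=\{x:s(x)+\nu(x)^\top v\le\ell\}$. By convexity, $U\supseteq\mathbb W_\ell-v$, and the set in (a) is the difference of these two sets. By (6), its volume divided by $V$ equals

$$\iint\big(\mathbf 1\{\tau\le\ell-\nu^\top v\}-\mathbf 1\{\tau\le\ell\}\big)\,d\mu_\tau\,d\tau .$$

With $\mu$ in place of $\mu_\tau$, this is $-\int\nu^\top v\,d\mu=0$. The integrand vanishes unless $|\tau-\ell|\le\epsilon$. By (7), the replacement costs at most $2\epsilon\cdot6n^3\epsilon$.

*(b)* The expectation equals $V^{-1}\int_{\mathbb W+v}\varphi(s,\nu)\,dx$. By (a), applied with $\ell=0$ and $-v$, enlarging the domain to $\{s(x)\le\nu(x)^\top v\}$ costs at most $12n^3\epsilon^2$. Now apply (6). Replacing $\mu_\tau$ by $\mu$ on $|\tau|\le\epsilon$ costs at most $4n^3\epsilon^2$.

*(c)* The first two claims follow from (6), from $\mu_\tau\le\mu$ for $\tau\le0$, and from the mass bound $ne^{n^2\tau}$ for $\tau\ge0$.

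For the last claim, take a chord of length $\ell$ in a unit direction $e$. The projection of $\mathbb W$ along $e$ has area $\frac V2\int|\nu^\top e|\,d\mu\ge V/2$. Chord length is concave on this projection, so $V\ge\frac\ell n\cdot\frac V2$. ∎

### B. Proofs of Lemmas 2 and 3

*Lemma 2.* Consider the reference experiment that uses the same policy and draws each $x_{t+1}-\theta_0z_t$ from $q$. Relative to it, the data under $\theta$ have density

$$\mathbf 1\{\theta\in\Theta_T\}\prod_t\big(Vq(x_{t+1}-\theta_0z_t)\big)^{-1}.$$

This identifies the conditional law of $\theta^*$. Averaging over $Q$ replaces the indicator by $\pi_T$. The stated inequality says that the relative entropy of the averaged law to the reference law is nonnegative.

For the volume bound, take a matrix with independent $N(0,\rho^2/(16k))$ entries. Its expected spectral norm is at most $\rho/2$, so it lies in $Q-\theta_0$ with probability at least $1/2$. Bounding its density by the maximum gives $\operatorname{vol}Q\ge\frac12(\pi\rho^2/(8k))^{d/2}$, which suffices since $d\ge4$. ∎

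*Lemma 3.* Identify matrices with vectors. Let $\bar x$ and $S$ be the mean and covariance of $X$, and put $S'=\mathcal LS\mathcal L^\top$. Write

$$g_i(\bar x+y)=\bar g_i+\alpha_i^\top y-|E_iy|^2 .$$

Since $g_i(X)\ge0$, we have $\mathbb E|E_i(X-\bar x)|^2\le\bar g_i$. The variable $\bar g_i+\alpha_i^\top(X-\bar x)$ is nonnegative and log-concave, with mean $\bar g_i$. Borell's lemma [20] states that, under a log-concave law, the $L^r$ norm of a seminorm is at most $Cr$ times its $L^1$ norm. Hence $\alpha_i^\top S\alpha_i\le C\bar g_i^{\,2}$.

Let $\xi\in\{\pm1\}^p$ and $\zeta\in\{\pm1\}^q$ be independent and uniform. Put

$$D=\xi\zeta^\top,\qquad Y=S\mathcal L^\top S'^{-1/2}D .$$

Then $D$ has identity covariance, $\operatorname{Cov}Y\preceq S$, and $\mathcal LY=S'^{1/2}D$.

A polynomial $f$ of degree two in independent signs satisfies $\|f\|_{L^r}\le(r-1)\|f\|_{L^2}$ for $r\ge2$ [21]. By Minkowski's inequality, the same holds for Euclidean-valued $f$. Take $r=\log(1000m)$. Markov's inequality shows that, with probability at least $1-1/500$,

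$$|\alpha_i^\top Y|\le Cr\,\bar g_i,\qquad |E_iY|^2\le Cr^2\bar g_i\qquad\text{for all }i .$$

On this event, $\bar x+(c/r)Y\in\mathcal P$ for a small absolute $c$.

Next let $Z=\langle D,\mathcal LY\rangle=|S'^{1/4}D|^2$. Its mean is $\operatorname{tr}S'^{1/2}$, and $\mathbb EZ^2\le81(\mathbb EZ)^2$. By the Paley–Zygmund inequality, $Z\ge\mathbb EZ/2$ with probability at least $1/324$. Some realization therefore lies in both events. For it,

$$\|\mathcal LY\|\ge\frac Z{\sqrt{pq}}\ge\frac{\sqrt{pq}}2(\det S')^{1/(2pq)}\ge\frac{\sqrt{pq}}{2\sqrt{2\pi e}}\,e^{\mathrm{Ent}(\mathcal LX)/(pq)} .$$

The last two steps use the arithmetic–geometric mean inequality and the Gaussian maximum of entropy. Since $\bar x\in\mathcal P$, the lemma follows. ∎

### C. Proof of Theorem 2

We use the matrix Freedman inequality [22] in the following form. Consider an $n\times k$ martingale sum whose increments have norm at most $R$. Except with probability $2ke^{-L}$, either one of its two predictable quadratic variations exceeds $\Upsilon$ in norm, or the sum has norm at most $\sqrt{2\Upsilon L}+\frac23RL$.

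**One block.** Fix $j\ge1$ and drop the index from $N_j,G_j,L_j$. Put $\rho=\rho_{j-1}$, $\gamma=\theta^*-\hat\theta_{j-1}$, $h=b\rho$ and $\epsilon=b_z\rho$. Condition on the past, and suppose that $\|\gamma\|\le\rho\le\rho_0$. Then $h\le\epsilon\le1/(3n^2)$ and

$$16n^3\epsilon^2\le\sigma_-\rho/32\le h. \tag{8}$$

The residual at time $t$ is $w_t+v_t$, where $v_t=\gamma z_t$ and $|v_t|\le\epsilon$. Write $\psi_t=\psi_h(w_t+v_t)$. Lemma 1(b) and (2) give

$$\mathbb E[\psi_t\mid\mathcal F_t]=\int\nu\,(h+\nu^\top v_t)_+\,d\mu+e_t=v_t+\beta_t+e_t,$$

where $\beta_t=\int\nu\,(-\nu^\top v_t-h)_+\,d\mu$ and $|e_t|\le\sigma_-\rho/32$. Put $\xi_t=\psi_t-\mathbb E[\psi_t\mid\mathcal F_t]$. By (3),

$$\hat\theta_j-\theta^*=\sum_t(\beta_t+e_t+\xi_t)z_t^\top G^{-1}. \tag{9}$$

We bound the three terms on the event that the block is regular. Let $f_t(\nu)=(|\nu^\top\gamma z_t|-h)_+$. Since $|\gamma^\top\nu|\le\rho$, regularity and the Cauchy–Schwarz inequality give, for every unit $\nu$,

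$$\sum_tf_t(\nu)^2\le N\Big(\frac{\rho\sigma_-}{32\kappa^2}\Big)^2,\qquad b_z^2\sum_tf_t(\nu)\le N\rho\sigma_-^3. \tag{10}$$

*Bias terms.* The matrix with rows $z_t^\top G^{-1}$ has norm at most $1/(\sigma_-\sqrt N)$. So the $e_t$ term in (9) has norm at most $\rho/32$.

For a unit vector $\lambda$, Cauchy–Schwarz and (2) give $(\lambda^\top\beta_t)^2\le\int f_t^2\,d\mu$. By (10), the matrix with columns $\beta_t$ has norm at most $\sqrt{nN}\rho\sigma_-/(32\kappa^2)$. Since $\kappa^2\ge k\ge n$, the $\beta_t$ term also has norm at most $\rho/32$.

*Martingale term.* Lemma 1(b) and (8) give

$$\mathbb E[\xi_t\xi_t^\top\mid\mathcal F_t]\preceq\mathbb E[\psi_t\psi_t^\top\mid\mathcal F_t]\preceq3hI+\int\nu\nu^\top f_t\,d\mu .$$

By (10), the two predictable variations of $\sum_t\xi_tz_t^\top$ have norms at most

$$3hk\sigma_+^2N+N\rho\sigma_-^3\qquad\text{and}\qquad 3hn\sigma_+^2N+nN\rho\sigma_-^3 .$$

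Both are at most $4kb\rho\sigma_+^2N$. The increments have norm at most $2b_z$. Except with probability $2ke^{-L}$, the $\xi_t$ term in (9) therefore has norm at most

$$\sqrt{\frac{8kb\rho\sigma_+^2L}{\sigma_-^4N}}+\frac{2b_zL}{\sigma_-^2N}\le\frac\rho{16}+\frac{aL}N .$$

Adding the three bounds gives $\|\hat\theta_j-\theta^*\|\le\rho_j$.

**All blocks.** We have $N_j\ge\sqrt T/2$ and $N_j\ge2^{j-J-2}T$. By Lemma 1(c), the centered noise has norm at most $2n$. If $\mathcal I_0$ is regular, Freedman's inequality gives, except with probability $2ke^{-L_0}$,

$$\|\hat\theta_0-\theta^*\|\le\frac{Cn\kappa}{\sigma_-}\Big(\sqrt{L_0/N_0}+L_0/N_0\Big).$$

Now $n\le k\le\kappa^2$, $a\sigma_-\le C\kappa^5$, $\rho_0\sigma_-\ge c\kappa^{-8}$ and $L_j\le C\log(kT/\delta)$. The threshold on $T$ therefore makes the initial error at most $\rho_0$, and makes $aL_j/N_j\le\rho_0/2$ for all $j$. By induction, $\rho_j\le\rho_0$, so the one-block argument applies at every stage. The failure probabilities sum to $\sum_j2ke^{-L_j}<\delta$.

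Finally, $8^{-J}\le8T^{-3/2}$ and $\rho_0\le a$, so

$$\rho_J=8^{-J}\rho_0+a\sum_{j=1}^J8^{j-J}\frac{L_j}{N_j}\le\frac{Ca\log(k/\delta)}T .\qquad∎$$

### D. Proof of Proposition 1

Constants here depend on $M$. Put $e_t=(w_{t-1},\eta_t)$, with $w_{-1}=0$. Then $z_t=\sum_{j=0}^tM_je_{t-j}$, where

$$\|M_j\|\le C(1-1/M)^j,\qquad M_0=\begin{pmatrix}I&0\\K&I\end{pmatrix}.$$

The matrix $M_0$ has bounded inverse. Hence $\mathbb Ez_tz_t^\top\preceq C\sigma^2I$ for all $t$, and $\mathbb Ez_tz_t^\top\succeq c\sigma^2I$ for $t\ge1$.

A centered uniform vector on a convex body in $\mathbb R^m$, with covariance $\Sigma$, lies in $(m+1)\Sigma^{1/2}\mathbb B$ [20]. Thus $|e_t|$ and $|z_t|$ are at most $C\sigma k$, and we may take $\kappa\asymp k$.

For unit $\lambda$, the variable $\lambda^\top z_t$ is centered and log-concave. Borell's lemma gives $\mathbb E(|\lambda^\top z_t|-b)_+^2\le C\sigma^2e^{-cb/\sigma}$. With $b=C\sigma\log k$ and suitable $\sigma_\pm$, the conditions in Definition 2 hold in expectation for each $\lambda$, with margin at least $c\sigma^2k^{-4}$.

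Fix a block of length $N$, and consider the block average of $(\lambda^\top z_t)^2$ or of $(|\lambda^\top z_t|-b)_+^2$. Both functions are $2b_z$-Lipschitz in $z_t$. By the geometric decay of $M_j$, the squared bounded differences with respect to the independent $e_i$ sum to at most $Cb_z^4/N$. McDiarmid's inequality bounds the probability of a deviation exceeding half the margin by $2e^{-cN/k^{12}}$.

Both averages are $2b_z^2$-Lipschitz in $\lambda$, so a net with $(Ck^6)^k$ points suffices. A union bound over this net and the $J+1$ blocks, with $N\ge\sqrt T/2$, completes the proof. ∎

### E. Proof of Theorem 3

We work in the original coordinates.

*(a)* Let $\rho=C_1\log n/\sqrt n$, with $C_1$ chosen below. For large $n$, $\rho\le1/2$, so $\|A^*\|\le1/2$ and $\|B^*\|\le3/2$. Since $|w_t|\le\sqrt n$, the energy bound on the inputs gives $\mathbb E\sum_t|z_t|^2\le27nT$. In Lemma 2, therefore, $\sum_t\mathbb E|v_t|^2\le27\rho^2nT$.

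For the cube, take $q(x)\propto\exp(-\sum_i(|x_i|-1)_+/\rho)$. Its normalizing constant is $(1+\rho)^nV$, and $\mathbb E(|w_i+v_i|-1)_+\le v_i^2/4$. Hence

$$\mathbb E\log(1/\pi_T)\le8n\rho T .$$

For the ball, take $q(x)\propto\exp(-(|x|^2-n)_+)$. Its normalizing constant is $V\int_0^\infty e^{-\tau}(1+\tau/n)^{n/2}d\tau\le2V$. Also $\mathbb E(|w+v|^2-n)_+\le2|v|+|v|^2\le1+2|v|^2$. Hence

$$\mathbb E\log(1/\pi_T)\le(2+54\rho^2n)T .$$

In both cases, $T\le cT_{\mathbb W}/\log^2n$ with $c=c(C_1)$ makes the bound at most $n^2/10$. Thus $\pi_T\ge e^{-n^2}$ with probability at least $0.9$. The rest of the argument is deterministic on this event.

Let $X$ be uniform on $\Theta_T\cap Q$, and take any $K$ and $P\succ0$. Define

$$G=\begin{pmatrix}I\\K\end{pmatrix},\qquad \mathcal L\theta=P^{1/2}\theta GP^{-1/2}.$$

Write $G=O(G^\top G)^{1/2}$, and complete $O$ to an orthogonal matrix $(O\ O_\perp)$. Conjugation by $P^{1/2}$ preserves volume on $\mathbb R^{n\times n}$, and $\det(G^\top G)\ge1$. Therefore

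$$\mathrm{Ent}(\mathcal LX)\ge\mathrm{Ent}(XO)\ge\mathrm{Ent}(X)-\mathrm{Ent}(XO_\perp).$$

Lemma 2 gives $\mathrm{Ent}(X)\ge-n^2+nk\log(\rho/(2\sqrt k))$. Since $\|(X-\theta_0)O_\perp\|_F^2\le n_u\rho^2$, the Gaussian entropy bound gives $\mathrm{Ent}(XO_\perp)\le nn_u\log(\sqrt{2\pi e}\,\rho/\sqrt n)$. Using $k\le2n$, we obtain

$$\mathrm{Ent}(\mathcal LX)\ge n^2\log(\rho/\sqrt n)-Cn^2 .$$

The set $\Theta_T$ is defined by at most $2nT\le2n^3$ affine or concave quadratic inequalities. Lemma 3 gives

$$\sup_{\theta,\theta'\in\Theta_T}\|\mathcal L(\theta-\theta')\|\ge c'\sqrt n\,\rho/\log n=c'C_1,$$

where $c'$ is absolute. Choose $C_1>2/c'$. If $(K,P)$ stabilized $\Theta_T$ quadratically, then $\|\mathcal L\theta\|<1$ on $\Theta_T$, and the supremum would be at most $2$. This is a contradiction.

*(b)* Here $|z_t|\le6\sqrt n$. For $t\ge1$, the law of $z_t$ given $\mathcal F_{t-1}$ is log-concave, with covariance at least $I/3$. Borell's lemma and the Paley–Zygmund inequality give, for every matrix $\gamma$ with $k$ columns,

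$$\mathbb P(|\gamma z_t|\ge c\|\gamma\|_F\mid\mathcal F_{t-1})\ge c. \tag{11}$$

For the ball, let $\Gamma=\theta^*-\Theta_T$, which has dimension $D=nk$. For the cube, treat one row of $\theta^*-\Theta_T$ at a time, with $D=k$ and noise set $[-1,1]$.

In either case, the probability that $w+v$ leaves the noise set equals the total variation distance between $w$ and $w+v$. The marginal of $w$ along $v$ is symmetric and unimodal, with variance at most one. So this probability is at least $c\min(|v|,1)$.

Let $r\le1$, and fix $\gamma$ with $r/4\le\|\gamma\|_F\le r$. Applying (11) at the odd times gives $\mathbb P(\gamma\in\Gamma)\le e^{-crT}$. Hence the expected volume of $\Gamma$ within this shell is at most $e^{-crT}$ times the volume of the ball of radius $r$.

Except with probability $1/(20n)$, every noise sample is at distance at least $1/(20n^{3/2}T)$ from the boundary of its noise set. Then $\Gamma$ contains the centered Frobenius ball of radius $\eta=\min(1/(120n^2T),r/2)$.

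If $\Gamma$ also contains a point of norm $r$, convexity puts a ball of radius $\eta/2$ inside its part in the shell. By Markov's inequality, this has probability at most $(2r/\eta)^De^{-crT}$. For $r=CD\log(nT)/T$, that probability is at most $1/(20n)$.

Take a union bound over the rows in the case of the cube. With probability at least $0.9$,

$$\sup_{\theta\in\Theta_T}\|\theta-\theta^*\|_F\le CT_{\mathbb W}\log(nT)/T .$$

For $T\ge CT_{\mathbb W}\log n$, this is at most $1/4$. Every consistent model then has $\|A\|\le3/4$, so $(K,P)=(0,I)$ works.

*(c)* We use [4, Theorem 2.4]. It applies to centered noise with an absolute sub-Gaussian constant, and regressors with $|z_t|\le b_z$ that satisfy (11) for row vectors $\gamma$. Put $\Delta=k\log(2+b_z)+\log(1/\delta)$. If $T\ge C\Delta$, the LSE on the samples $t\ge1$ has spectral error at most $C\sqrt{\Delta/T}$ with probability at least $1-\delta$.

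Both noise sets satisfy the sub-Gaussian condition, and $b_z=6\sqrt n$. The stated $T$ makes the error at most $1/8$. Every model within $1/8$ of the LSE then has $\|A\|\le3/4$, so $(K,P)=(0,I)$ works again. ∎

## REFERENCES

[1] H. Xu and Y. Li, "On the convergence rates of set membership estimation of linear systems with disturbances bounded by general convex sets," 2024. Revised as "On the sample complexity of set membership estimation for linear systems with disturbances bounded by convex sets," *American Control Conference*, 2025, arXiv:2406.00574.

[2] Y. Li, J. Yu, L. Conger, T. Kargin, and A. Wierman, "Learning the uncertainty sets of linear control systems via set membership: A non-asymptotic analysis," *ICML*, 2024.

[3] X. Zeng, J. Yu, and N. Ozay, "System identification under bounded noise: Optimal rates beyond least squares," *IEEE Control Systems Letters*, 2025.

[4] M. Simchowitz, H. Mania, S. Tu, M. I. Jordan, and B. Recht, "Learning without mixing: Towards a sharp analysis of linear system identification," *COLT*, 2018.

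[5] S. Dean, H. Mania, N. Matni, B. Recht, and S. Tu, "On the sample complexity of the linear quadratic regulator," *Foundations of Computational Mathematics*, 2020.

[6] E.-W. Bai, H. Cho, and R. Tempo, "Convergence properties of the membership set," *Automatica*, 1998.

[7] M. Lorenzen, M. Cannon, and F. Allgöwer, "Robust MPC with recursive model update," *Automatica*, 2019.

[8] N. Musavi, Z. Guo, G. E. Dullerud, and Y. Li, "Finite sample identification of analytic nonlinear systems," arXiv:2608.29908, 2026.

[9] H. Xu and Y. Li, "Set membership estimation for stochastic linear contextual bandits," arXiv:2606.20022, 2026.

[10] Y. Yi and M. Neykov, "Non-asymptotic bounds for the $\ell_\infty$ estimator in linear regression with uniform noise," *Bernoulli*, 2024.

[11] H. J. van Waarde, J. Eising, H. L. Trentelman, and M. K. Camlibel, "Data informativity: A new perspective on data-driven analysis and control," *IEEE Transactions on Automatic Control*, 2020.

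[12] A. Bisoffi, C. De Persis, and P. Tesi, "Trade-offs in learning controllers from noisy data," *Systems & Control Letters*, 2021.

[13] A. Tsiamis, I. Ziemann, M. Morari, N. Matni, and G. J. Pappas, "Learning to control linear systems can be hard," *COLT*, 2022.

[14] C. M. Petty, "Surface area of a convex body under affine transformations," *Proceedings of the AMS*, 1961.

[15] A. Marynych and I. Molchanov, "Facial structure of strongly convex sets generated by random samples," *Advances in Mathematics*, 2022.

[16] S. Gupta, J. C. H. Lee, E. Price, and P. Valiant, "Finite-sample maximum likelihood estimation of location," *NeurIPS*, 2022.

[17] Y. Yang and A. Barron, "Information-theoretic determination of minimax rates of convergence," *Annals of Statistics*, 1999.

[18] A. Nemirovski, C. Roos, and T. Terlaky, "On maximization of quadratic form over intersection of ellipsoids with common center," *Mathematical Programming*, 1999.

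[19] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed., Cambridge University Press, 2014.

[20] S. Brazitikos, A. Giannopoulos, P. Valettas, and B.-H. Vritsiou, *Geometry of Isotropic Convex Bodies*, AMS, 2014.

[21] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

[22] J. A. Tropp, "Freedman's inequality for matrix martingales," *Electronic Communications in Probability*, 2011.
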